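\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\hgt}{\mathrm{ht}}
\newcommand{\St}{\mathrm{St}}

\title{The query complexity of local peaks for valued constraints parameterized by treedepth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A local peak of any fitness function on $d$ bits can be found with about $2^{d/2}$ randomized queries.
Dynamic programming finds a global peak of an $n$-variable Boolean valued constraint satisfaction problem (VCSP) of treedepth $d$ with $O(n2^d)$ queries.
Does settling for a local peak still save a square root?
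I show that it does not.
For constraints of unrestricted arity that are accessed by classical queries, no randomized algorithm finds a local peak with $(2-\varepsilon)^d n^{O(1)}$ queries for any $\varepsilon>0$, even if the landscape has only one peak.
More precisely, for treedepth-decompositions made of a fixed number $L$ of layers of non-branching paths, $2^{dL/(L+1)}$ queries are necessary and sufficient, up to factors polynomial in $n$.
So the optimal exponent is $1/2$ for vertex cover number, $2/3$ for vertex integrity, and $1$ for treedepth, pathwidth and treewidth.
\end{abstract}

\section{Introduction}

Kaznatcheev~\cite{td} used snake-in-the-box codes to build Boolean valued constraint satisfaction problems (VCSPs) on $n$ variables with treedepth $d$ where every ascent from some initial assignment has length $\Omega(2^d n/d)$.
This belongs to a line of work that relates the length of ascents to the shape of the constraint graph.
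For Boolean variables, all ascents are short on trees~\cite{repCP}, some ascent can be exponential at treedepth three~\cite{star}, and all ascents from an initial assignment can be exponential at pathwidth three~\cite{pw3}.
Greedy and random uphill search are fixed-parameter tractable in the vertex cover number~\cite{vc}.
On the non-local side, dynamic programming finds even a global peak at treedepth $d$ after $O(n2^d)$ evaluations of fitness~\cite{BB73}.

It is tempting to conclude that $2^d$ is the price of a local peak at treedepth $d$.
But long ascents only slow down the algorithms that follow them.
Aldous~\cite{Aldous} showed that a local peak of \emph{any} function on $d$ bits can be found with about $2^{d/2}$ queries: sample that many assignments and climb from the best.
This is optimal~\cite{Aldous,Aaronson,Zhang}, and it needs randomness~\cite{LTT}.
The instances in~\cite{td} are disjoint blocks of $d$ bits, so Aldous's algorithm solves them with $2^{d/2}n^{O(1)}$ queries, whatever constraint is put on each block.
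That leaves a gap between $2^{d/2}$ and $2^d$, and a basic question: on sparse constraint graphs, are local peaks easier to find than global ones?

I close this gap.
The answer depends on how many times the treedepth-decomposition branches on the way from its root to a leaf.
If it is made of $L$ layers of non-branching paths, with $L$ fixed, then the randomized query complexity of finding a local peak is
\[
2^{dL/(L+1)}
\]
up to factors polynomial in $n$.
Aldous's theorem is the case $L=1$.
As $L$ grows, the saving disappears from the exponent: at treedepth $d$, dynamic programming has the optimal exponent even for local peaks, and even on single-peaked landscapes.

In Section~\ref{sec:upper}, I give the algorithm.
It combines Aldous's sampling with dynamic programming over a growing working set, in the spirit of Clarkson's algorithm for linear programming~\cite{Clarkson}.
In Section~\ref{sec:lower}, I derive the lower bound from two constructions.
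The first (Section~\ref{sec:trail}) is a version of the hidden walks of Aaronson~\cite{Aaronson} and Zhang~\cite{Zhang}, analysed in the form that my induction needs.
The second (Section~\ref{sec:layer}) is the main new step.
It spends $m$ more bits of depth to multiply the hardness by almost $2^m$, where a longer hidden walk would only gain $2^{m/2}$.

The second construction records progress in a stack of certificates that are merged along a binary tree.
I borrow this idea from incrementally verifiable computation~\cite{Valiant} and its use in cryptographic hardness results for total search problems~\cite{CHKPRR,BG}.
I combine it with standard additive secret sharing, for which the sum that defines a VCSP does the decoding without adding any edges to the constraint graph.
Local peaks of a sum of two functions were studied by Babichenko, Dobzinski and Nisan~\cite{BDN}, who proved a square-root lower bound on communication when both functions depend on all the variables.

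All of these results count classical queries.
Like the snake constraints in~\cite{td}, my constraints have arity up to $d$.
Large arity is unavoidable here, because a VCSP of bounded arity can be learned completely with polynomially many queries.
So I make no claim about running time on VCSPs of bounded arity.

\section{Background}

A \textbf{Boolean VCSP} on $n$ variables is a finite list of \textbf{constraints} $C:\{0,1\}^S\to\mathbb{Z}$, each with its own \textbf{scope} $S\subseteq[n]$.
The \textbf{fitness} $f(x)$ of $x\in\{0,1\}^n$ is the sum of the values $C(x[S])$, where $x[S]$ is the restriction of $x$ to $S$.
Assignments that differ in one bit are \textbf{neighbours}, and a \textbf{local peak} is an assignment with no strictly fitter neighbour.
A VCSP with exactly one local peak is \textbf{single-peaked}.
The \textbf{constraint graph} joins two variables when they share a scope.
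Logarithms are in base two.

A \textbf{layered decomposition} is a rooted forest whose nodes, called \textbf{blocks}, are non-empty sets that partition $[n]$.
Write $P_t$ for the union of the block $t$ and all its ancestors.
Every scope has to be contained in some $P_t$.
The \textbf{depth} of the decomposition is $\max_t|P_t|$, and its number of \textbf{layers} is the largest number of blocks on a path from a root to a leaf.
The \textbf{treedepth} of the constraint graph is the least depth of a layered decomposition: replacing each block by a path recovers the usual definition.
In integer programming, the number of layers appears as the topological height~\cite{IP}.
Pathwidth and treewidth are smaller than treedepth.

A graph has \textbf{vertex integrity} at most $d$ if, for some set $X$ of vertices, every component left by deleting $X$ has at most $d-|X|$ vertices.
This gives a decomposition of depth at most $d$ with at most two layers.
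A \textbf{vertex cover} is a set $X$ whose deletion leaves no edges.

Algorithms know the scopes, so they can find a decomposition without making queries.
A \textbf{fitness query} at $x$ returns $f(x)$.
A \textbf{constraint query} at $x$ is stronger: it returns the value $C(x[S])$ of every constraint separately.
My upper bound uses only fitness queries and my lower bound allows constraint queries.
A randomized algorithm \textbf{solves} a family of VCSPs with $q$ queries if, on every member, it makes at most $q$ queries and outputs a local peak with probability at least $2/3$.

\section{Sampling beats dynamic programming with few layers}
\label{sec:upper}

With $L$ layers, we can skip all but a $2^{-d/(L+1)}$ fraction of the dynamic programming table, up to polynomial factors.

\begin{theorem}
\label{thm:upper}
Boolean VCSPs on $n$ variables that have a decomposition of depth at most $d$ with at most $L$ layers can be solved with $O(n^2\,2^{dL/(L+1)})$ fitness queries.
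\end{theorem}

An \textbf{entry} is a pair $(t,a)$ of a block $t$ and a string $a\in\{0,1\}^{P_t}$.
There are at most $n2^d$ entries.
The entries \emph{of} an assignment $x$ are the pairs $(t,x[P_t])$.
Let $\hat a$ be $a$ padded with zeros to a full assignment, and let $\check a$ be $\hat a$ with the block $t$ also set to zero.
The value $g(t,a)=f(\hat a)-f(\check a)$ of an entry takes two queries to compute, and
\begin{equation}
\label{eq:sum}
f(x)=f(0^n)+\sum_t g(t,x[P_t]).
\end{equation}
It is enough to check this for one constraint with scope inside $P_s$.
For that constraint, the terms for $s$ and its ancestors telescope and all other terms are zero.

An entry $(t',a')$ \textbf{extends} $(t,a)$ if $t'$ is $t$ or a descendant of $t$, and $a'[P_t]=a$.
Two entries on the same block $t$ are \textbf{rivals} if they agree on $P_t\setminus t$.
This partitions the entries into classes of rivals.

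\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Replace $f(x)$ by $2^nf(x)+\sum_i2^{i-1}x_i$.
This keeps the decomposition and creates no new local peaks, so we can assume that $f$ is injective.
For a parameter $R\geq1$, run the following algorithm.
\begin{enumerate}
\item Mark each entry independently with probability $1/R$.
Let $\mathcal{K}$ consist of the entries of $0^n$ and all entries that extend a marked entry.
Compute their values.
\item Use Equation~\eqref{eq:sum} to find the fittest assignment $x$ that has all its entries in $\mathcal{K}$.
Call it the \emph{incumbent}.
\item Query $x$ and its neighbours.
If $x$ is a local peak then output it.
Otherwise, add the entries of one fitter neighbour to $\mathcal{K}$, compute their values, and return to step 2.
\end{enumerate}
An entry extends at most $n$ entries, so step 1 makes $O(n+n^22^d/R)$ queries in expectation.
Each round of steps 2 and 3 makes $O(n)$ queries.
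It remains to count the rounds.

Let $\opt(t,a)$ be the maximum, over all $x$ with $x[P_t]=a$, of the sum of the terms of Equation~\eqref{eq:sum} for $t$ and its descendants.
Changing the variables in these blocks changes no other terms.
Since $f$ is injective, distinct rivals therefore have distinct values of $\opt$.
Call an entry \emph{unbeaten} if no marked rival has a larger value of $\opt$, and \emph{promising} if every entry that it extends is unbeaten.

Every entry of an incumbent is unbeaten.
If $(t,x[P_t])$ were not, we could replace $x$ on $t$ and its descendants by the best completion of a better marked rival.
The result would be fitter than $x$ and would have all its entries in $\mathcal{K}$.
It follows that every entry of an incumbent is promising.

Each incumbent after the first is fitter than the previous one.
So it has an entry that was not in $\mathcal{K}$ when the previous one was chosen, and this is not an entry of any earlier incumbent.
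Thus, the number of rounds is at most the number of promising entries.

The $i$th best entry in a class of rivals is unbeaten with probability $(1-1/R)^{i-1}$.
A class on block $s$ therefore has at most $\min(R,2^{|s|})$ unbeaten entries in expectation.
Different classes are marked independently, so the expected number of promising entries on block $t$ is at most
\begin{equation}
\label{eq:promising}
\prod_{\text{blocks } s\subseteq P_t}\min(R,2^{|s|})\leq R^L.
\end{equation}
The expected number of queries is $O(n^22^d/R+n^2R^L)$.
Set $R=2^{d/(L+1)}$, and stop the algorithm if it uses three times this bound on the expectation.
\end{proof}

\section{Every algorithm is slow with many layers}
\label{sec:lower}

The exponent in Theorem~\ref{thm:upper} is optimal for each number of layers.

\begin{theorem}
\label{thm:lower}
Let $L\geq1$ and $d-\log d\geq3L+4$.
There is a family of single-peaked Boolean VCSPs on at most $d^L$ variables, with values of $O(d^2)$ bits, that cannot be solved with fewer than
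\[
\frac{2^{dL/(L+1)}}{4d\,(8d^2)^L}-1
\]
constraint queries.
All members have the same scopes and the same decomposition, which is one tree with $L$ layers and depth at most $d$.
\end{theorem}

To prove this by induction on $L$, I need a notion of hardness that adds up over independent instances.
Fix an integer $m\geq3$ and let $Z=2^m$.

A \textbf{puzzle} consists of fixed variables, scopes and a decomposition; a set of variables of the form $P_t$, called the \textbf{display}; and a finitely supported distribution over outcomes.
An outcome is a VCSP with these scopes together with a \textbf{password}, which is an assignment to the display.
The outcome is \textbf{sound} if its VCSP is single-peaked and the peak shows the password on the display.
The \textbf{magnitude} of the puzzle is the maximum of $\sum_C|C(x[S])|$ over all outcomes and assignments.

A \textbf{player} faces a random outcome.
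At each turn it can make a constraint query at cost $1$, guess the password at cost $1/Z$, or give up.
A correct guess ends the game with a win.
After a wrong guess, the game continues.
The puzzle is \textbf{$T$-hard} if every randomized player has
\begin{equation}
\label{eq:hard}
\Pr[\text{win}]\leq\E[\cost]/T.
\end{equation}
Both sides are averages over the player's coins, so it is enough to check deterministic players.

\begin{proposition}
\label{prop:trail}
There is a $(Z/11)$-hard puzzle on a single block of $2m+\lceil\log(2m+1)\rceil$ variables.
All its outcomes are sound, and its magnitude is $2^{O(m)}$.
\end{proposition}

\begin{proposition}
\label{prop:layer}
Let $\mathcal{P}$ be a $T$-hard puzzle on $\nu$ variables that is unsound with probability at most $\eta$, and let $U\geq2$ be an integer.
There is a $(TZ/(16m^2))$-hard puzzle $\mathcal{P}^+$ that is unsound with probability at most $Z(\eta+2/U)$.
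Its decomposition is a root block of $m$ variables above at most $2m-1$ copies of the decomposition of $\mathcal{P}$.
Its magnitude has $O(m\log(ZU)+\log\nu)$ more bits than that of $\mathcal{P}$.
\end{proposition}

I prove these propositions in the next two sections.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $m=\lfloor(d-\log d-1)/(L+1)\rfloor$, so that $m\geq3$ and $2m+1\leq d$.
Start from Proposition~\ref{prop:trail} and apply Proposition~\ref{prop:layer} a total of $L-1$ times with $U=12Z^L$.
The resulting puzzle has $L$ layers and depth
\[
(L+1)m+\lceil\log(2m+1)\rceil\leq d.
\]
Each application multiplies the number of variables by at most $2m$, so there are at most $d^L$ of them.
The magnitude has $O(L^2m^2)=O(d^2)$ bits.
The probability of an unsound outcome is at most $(2/U)(Z+\cdots+Z^{L-1})\leq1/6$.
Since $Z^L\geq2^{dL/(L+1)}/(2d\cdot2^L)$ and $16m^2\leq4d^2$, the puzzle is $T$-hard for
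\[
T=\left(\frac{Z}{16m^2}\right)^L\geq\frac{2^{dL/(L+1)}}{2d\,(8d^2)^L}.
\]

Take the VCSPs of the sound outcomes as the family, and suppose that an algorithm solves it with $q$ queries.
A player can run this algorithm for up to $q$ queries and then guess the display of its output.
This costs at most $q+1$ and wins with probability at least $\frac56\cdot\frac23>\frac12$.
So $q+1\geq T/2$.
\end{proof}

Together, the two theorems give the exponent for each of five standard parameters.

\begin{corollary}
\label{cor:parameters}
Consider Boolean VCSPs of unrestricted arity on $n$ variables, with either kind of query.
\begin{enumerate}
\item At treedepth $d$, $O(n2^d)$ queries suffice to find a local peak, and $2^{d-O(\sqrt{d\log d})}$ are necessary already for some $n\leq2^{O(\sqrt{d\log d})}$.
For $0<\varepsilon<1$, no randomized algorithm uses only $(2-\varepsilon)^dn^{O(1)}$ queries, whether $d$ is the treedepth, pathwidth or treewidth.
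\item At vertex integrity $d$, the randomized query complexity is $2^{2d/3}$ up to factors polynomial in $n$.
\item At vertex cover number $d$, it is $2^{d/2}$ up to factors polynomial in $n$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (1), the values of all entries determine $f$.
For the lower bound, take $L=\lceil\sqrt{d/\log d}\,\rceil$ in Theorem~\ref{thm:lower}.
Here $n=2^{o(d)}$, which gives the last claim.
For (2), take $L=2$ in both theorems.
A single tree with two layers and depth $d$ certifies vertex integrity at most $d$.
For the lower bound in (3), take $L=1$.
For the upper bound, use the cover as the root block and each other variable as a leaf.
The product in Equation~\eqref{eq:promising} is then at most $2R$, so we can take $R=2^{d/2}$.
\end{proof}

At pathwidth or treewidth $d$, the polynomial that represents $f$ has $O(n2^d)$ possible monomials and can be interpolated from that many queries.
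So the exponent is exactly $1$ for these two parameters as well.

\section{A hidden trail is hard with one layer}
\label{sec:trail}

For one layer, I hide a trail that slowly rewrites one random string into the next.
An assignment is a pair $(p,y)$ with $y\in\{0,1\}^m$.
The position $p\geq0$ is written in a Gray code on $m+\lceil\log(2m+1)\rceil$ bits, so consecutive positions differ in one bit and all of $0,\ldots,2Zm$ are available.
Position $p$ lies in \textbf{segment} $\lceil p/m\rceil$.

Let $z^0=0^m$.
Choose $z^1,\ldots,z^{2Z}\in\{0,1\}^m$ and $e\in\{Z+1,\ldots,2Z\}$ independently and uniformly.
Let $y^0=z^0$.
For $p=(j-1)m+i$ with $1\leq i\leq m$ and $1\leq j\leq2Z$, let $y^p$ have the first $i$ bits of $z^j$ and the last $m-i$ bits of $z^{j-1}$.
There is one constraint, on all the variables:
\[
f(p,y)=\begin{cases}
2p & \text{if } p\leq em \text{ and } y=y^p,\\
2p-1 & \text{if } 1\leq p\leq em \text{ and } y=y^{p-1}\neq y^p,\\
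-p-\sum_iy_i & \text{otherwise.}
\end{cases}
\]
The first two cases form the \textbf{trail}.
The display is the set of all variables, and the password is $(em,z^e)$.

\begin{proof}[Proof of Proposition~\ref{prop:trail}]
Off the trail, we can gain fitness by decreasing $p$ or clearing a bit of $y$.
One of these is possible because $(0,0^m)$ is on the trail.
On the trail, we can gain by taking the next step along it.
So the password is the only local peak.

Fix a deterministic player.
A referee will help it by revealing $z^0,\ldots,z^\tau$, starting with $\tau=0$.
When the player submits a query, and before answering, the referee increases $\tau$ until no query submitted so far lies in segment $\tau+1$.
The query is \emph{blind} if its segment is greater than this new $\tau$.
An action is \emph{lucky} if it is a blind query on the trail or a correct guess.
The referee ends the game after the first lucky action, or before any action that would take the cost above $Z/8$.
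So $\tau\leq Z/8<e$ throughout, and the revealed strings determine the answers in all segments up to $\tau$.

Condition on the history up to the moment before some action is answered.
The unrevealed strings and $e$ are then uniform, subject to two conditions: earlier guesses are wrong, and earlier queries in segments $\tau+2$ and above miss the trail.
Without these conditions, a query in a segment $j\geq\tau+2$ hits the trail with probability at most $2/Z$, since $z^{j-1}$ and $z^j$ are both unrevealed (or $j>2Z$).
A guess is correct with probability at most $1/Z^2$.
In both cases, the probability is at most $2/Z$ times the cost of the action.

By a union bound, the two conditions hold with probability at least $3/4$.
So the current action is lucky with conditional probability at most $3/Z$ times its cost.
Summing over turns, some action is lucky with probability at most $3\E[\cost]/Z$.
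A win in the original game needs a lucky action or a cost above $Z/8$.
By Markov's inequality, the latter has probability at most $8\E[\cost]/Z$.
\end{proof}

\section{Each new layer multiplies the hardness}
\label{sec:layer}

The puzzle $\mathcal{P}^+$ has a pointer that walks along $Z$ positions, with an independent copy of $\mathcal{P}$ at each one.
The passwords at certain secret positions serve as keys.
The keys form a binary tree, and the position of a key is revealed by holding the keys of both its children.
A player can skip a subtree by searching for its top key directly.
But that key is hidden among at least as many positions as the subtree has leaves, so skipping gains almost nothing.

\paragraph{Positions.}
Let $h=m-\lceil\log(m+1)\rceil$.
Then $1\leq h\leq m-1$, $2^h\geq Z/(2m)$ and $(h+1)2^h\leq Z$.
Take the complete binary tree with $2^h$ leaves.
This tree is a schedule and is not the decomposition.
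Write $\hgt(v)$ for the height of a node $v$, with leaves at height $0$, and write $<$ for post-order: left subtree, right subtree, node.

Cut the positions $1,\ldots,Z$ into consecutive intervals $I_v$, one for each node in post-order.
Give each non-root node $2^{\hgt(v)}$ positions.
This uses $h2^h$ positions and leaves at least $2^h$ for the root.
The \textbf{stack} at $v$ is
\[
\St(v)=\{u : u<v\leq\mathrm{parent}(u)\}.
\]
It contains the children of $v$.
If $v'$ comes right after $v$, then $\St(v')$ is obtained from $\St(v)$ by removing the children of $v$ and adding $v$.

\paragraph{Variables.}
The root block of $\mathcal{P}^+$ is an $m$-bit \textbf{pointer} that holds a position $p$ in a Gray code.
Below it are $2h+1\leq2m-1$ \textbf{registers}, each a copy of the variables and decomposition of $\mathcal{P}$.
The root node has its own register.
For each smaller height, one register serves all left children of that height and another serves all right children.

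The nodes of $\St(v)\cup\{v\}$ use distinct registers.
Indeed, if $u<u'$ are two of them then $u<u'\leq\mathrm{parent}(u)$, so $u'$ is in the subtree of $\mathrm{parent}(u)$.
If they have the same height then they are siblings.

\paragraph{Secrets.}
For each position $p$, draw an independent outcome of $\mathcal{P}$, with fitness function $f_p$ and password $w_p$.
For each node $v$, draw an independent uniform position $b_v\in I_v$.
The \textbf{key} of $v$ is $w_{b_v}$.
For $p\in I_v$, let $c_p=1$ if $p>b_v$ and $c_p=0$ otherwise.

If $v$ has left child $u$ and right child $u'$, split each bit $c_p$ with $p\in I_v$ into two \textbf{shares}:
\[
r_{u,p}\in\{0,\ldots,U-1\}\text{ independent and uniform},
\qquad
r_{u',p}=(c_p-r_{u,p})\bmod U.
\]
Each of the vectors $r_u=(r_{u,p})_{p\in I_v}$ and $r_{u'}=(r_{u',p})_{p\in I_v}$ is, on its own, independent of $b_v$.
Call the pair of shares at $p$ \textbf{good} if $r_{u,p}\geq2$.
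In that case $r_{u,p}+r_{u',p}=U+c_p$ as integers.

\paragraph{Fitness.}
Consider an assignment $x$ whose pointer is at $p\in I_v$.
For a non-root node $u$, let $H_u=1$ if the display of the register of $u$ shows the key of $u$, and $H_u=0$ otherwise.
For the root, let $H_{\mathrm{root}}=0$ always.
Define
\begin{align*}
\gamma(x)&=\begin{cases}
r_{u,p}H_u+r_{u',p}H_{u'}-U-c_pH_v & \text{if $v$ has children $u,u'$},\\
0 & \text{if $v$ is a leaf},
\end{cases}\\
F(x)&=p-2p\,\gamma(x)-p\sum_{u\in\St(v)}B^{\hgt(u)+1}(1-H_u),\\
f(x)&=A\,F(x)+f_p(\text{register of }v)-(\text{number of ones in the other registers}).
\end{align*}
Here $B=12ZU$ and $A=2M+2m\nu$, where $M$ is the magnitude of $\mathcal{P}$.
With this choice of $A$, any flip that increases $F$ also increases $f$.

We can write $f$ as a sum of constraints with fixed scopes:
\begin{itemize}
\item For each register, one constraint on the pointer and that register's display.
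It collects the terms of $AF$ that are multiples of some $H_u$ with $u$ using this register.
\item One constraint on the pointer for the other terms of $AF$.
These do not depend on the outcome.
\item For each register and each constraint of $\mathcal{P}$, one constraint on the pointer and the copy of that scope.
It equals the corresponding constraint of $f_p$ if this is the register of $v$, and zero otherwise.
\item For each register variable, one constraint on it and the pointer, to count the ones.
\end{itemize}
All these scopes respect the decomposition.
Since $|\gamma|\leq2U$ and $h<m$, the bound on the magnitude in Proposition~\ref{prop:layer} follows from the definitions of $A$ and $B$.
The display of $\mathcal{P}^+$ is the pointer together with the display of the root's register, and the password is $(b_{\mathrm{root}},w_{b_{\mathrm{root}}})$.

\begin{lemma}
\label{lem:sound}
If all $Z$ outcomes of $\mathcal{P}$ are sound and all pairs of shares are good, then the outcome of $\mathcal{P}^+$ is sound.
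\end{lemma}

\begin{proof}
Let $x$ be a local peak with pointer at $p\in I_v$.

Suppose that $H_u=0$ for some $u\in\St(v)$.
Then $p>1$, and we can move the pointer to $p-1$.
The penalty for $u$ in $F$ falls by at least $B^{\hgt(u)+1}$, and no penalty for a node of $\St(v)$ rises.
New penalties appear only if $p-1$ is in the interval of the preceding node $v^-$, and then only for the children of $v^-$.
Since $u\leq v^-<\mathrm{parent}(u)$, we have $\hgt(v^-)\leq\hgt(u)$.
So the new penalties total at most $2ZB^{\hgt(u)}$.
The term $p-2p\gamma$ changes by at most $1+8ZU$.
Thus $F$ increases by at least
\[
B^{\hgt(u)}(B-2Z-1-8ZU)>0,
\]
which is impossible at a local peak.

So every key on the stack is held.
Whenever this is so, the shares combine to give $\gamma=c_p(1-H_v)$.
This also holds at a leaf, where $I_v=\{b_v\}$ and $c_p=0$.
Hence $F=-p$ if $p>b_v$ and $H_v=0$, and $F=p$ otherwise.
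This rules out three more cases.
\begin{itemize}
\item If $p<b_v$ then moving the pointer to $p+1$ increases $F$.
\item If $p>b_v$ and $H_v=0$ then moving it to $p-1$ increases $F$.
\item If $p\geq b_v$ and $H_v=1$ then $v$ is not the root, so $p<Z$.
Moving to $p+1$ gives $F=p+1$.
This is clear if $p+1\in I_v$.
Otherwise, the new stack is contained in $\St(v)\cup\{v\}$, so all its keys are held, and $c_{p+1}=0$ because $p+1$ starts an interval.
\end{itemize}

We are left with $p=b_v$ and $H_v=0$.
At this position, $F$ does not depend on the register of $v$, because $c_p=0$ and no node on the stack uses that register.
So the register is at the unique peak of $f_p$, and it displays $w_{b_v}$.
This is consistent with $H_v=0$ only if $v$ is the root.

Now the pointer, the root's register, and the displays in the registers of the root's two children are all determined.
The remaining variables affect only the count of ones, so they are all zero.
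Thus $x$ is unique and shows the password.
\end{proof}

For hardness, fix a deterministic player against $\mathcal{P}^+$.
Say that a query \textbf{offers} the displays of all its registers to every position, and that a guess $(p,w)$ offers $w$ to position $p$ alone.
Position $p$ is \textbf{cracked} when $w_p$ is first offered to it.
Let $N$ be the number of positions that are cracked during the game.
I will show that cracking is expensive, and that a win needs many cracks.

\begin{lemma}
\label{lem:cracks}
$\E[N]\leq2m\,\E[\cost]/T$.
\end{lemma}

\begin{proof}
For each position $p$, define a player against $\mathcal{P}$ as follows.
It treats the outcome that it faces as the one at position $p$, draws all the other secrets of $\mathcal{P}^+$ itself, and simulates our fixed player.
Before answering an action, it guesses every string that this action offers to $p$.
If one is correct then it has won.
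Otherwise, it knows that none of these strings is $w_p$.
That is enough to answer a guess, and to evaluate every $H_u$ in a query.
To finish answering a query, it needs one query of its own if the pointer is at $p$, and none otherwise.

This player wins exactly when $p$ is cracked.
Suppose that the fixed player makes $q$ queries and $k$ guesses on some outcome of $\mathcal{P}^+$.
On that outcome, the $Z$ simulating players together make at most $q$ queries and $(2m-1)Zq+k$ guesses.
Their total cost is at most $2m(q+k/Z)$.
Now sum Equation~\eqref{eq:hard} over these $Z$ players.
\end{proof}

\begin{lemma}
\label{lem:win}
$\Pr[\mathrm{win}]\leq4\,\E[N]/2^h$.
\end{lemma}

\begin{proof}
Condition on all $Z$ outcomes of $\mathcal{P}$, including their passwords.
Only the positions $b_v$ and the shares are still random.
A referee will keep each node either \emph{closed} or \emph{open}, starting with all of them closed.
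Before answering an action, the referee goes through the positions that it newly cracks, one at a time and in increasing order.
For such a position $p\in I_v$ with $v$ closed, the referee does the following.
\begin{enumerate}
\item Announce whether $p=b_v$, and if so, open $v$ by a \emph{hit}.
\item Otherwise, if at least half of $I_v$ has now been processed, open $v$ by \emph{exhaustion}.
\item While some closed node has two open children, open it.
\end{enumerate}
Whenever a node $u$ opens, the referee announces $b_u$ and, unless $u$ is the root, the share vector $r_u$.

These announcements determine all the answers to the player.
If $H_u=1$ in a query, then $b_u$ has been cracked and $u$ is open.
So $H_u=0$ for closed nodes, and for open nodes $H_u$ can be computed from $b_u$.
The secret coefficients of $H_u$ in $F$ depend only on $b_u$ and $r_u$, and they matter only when $H_u=1$.
In the same way, a guess is wrong if the root is still closed after it is processed, and otherwise $b_{\mathrm{root}}$ determines the answer.
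In particular, the root is open after a win.

Group the random variables by putting $b_v$ together with the share vectors of the children of $v$, if it has any.
These groups are independent.
Each announcement of a position, a comparison, or a share vector concerns one group, and the earlier announcements determine which one comes next.
So conditioning on the announcements conditions each group separately.

Consider the moment just before a position of $I_v$ is processed, with $v$ closed.
All that has been announced about the group of $v$ is that $b_v$ avoids the processed positions, and at most one of the two share vectors.
One share vector is independent of $b_v$.
So $b_v$ is uniform on the unprocessed positions of $I_v$, of which there are more than $|I_v|/2$.
The probability of a hit is therefore at most $2/|I_v|$.

Let $W$ be the sum of $|I_v|$ over the nodes that are opened by a hit or by exhaustion.
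By the last paragraph, hits contribute at most $2\E[N]$ to $\E[W]$.
The intervals are disjoint, so exhaustion contributes at most $2N$ to $W$.
Thus $\E[W]\leq4\E[N]$.

Finally, the subtree of any open node $v$ contributes at least $2^{\hgt(v)}$ to $W$.
This follows by induction: either $v$ contributes $|I_v|\geq2^{\hgt(v)}$ itself, or both its children are open.
So a win implies $W\geq2^h$, and Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:layer}]
There are at most $Z$ pairs of shares, and each fails to be good with probability $2/U$.
By Lemma~\ref{lem:sound}, $\mathcal{P}^+$ is unsound with probability at most $Z(\eta+2/U)$.
By Lemmas~\ref{lem:cracks} and~\ref{lem:win}, and since $2^h\geq Z/(2m)$,
\[
\Pr[\text{win}]\leq\frac{8m}{2^hT}\,\E[\cost]\leq\frac{16m^2}{TZ}\,\E[\cost].
\qedhere
\]
\end{proof}

\section{Conclusion}

Long ascents show that a landscape is hard for strict local search, but they leave open that a different method does much better.
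At treedepth $d$, with constraints of unrestricted arity and in the query model, the barrier of $2^{d-o(d)}$ applies to every randomized algorithm.
This includes restarts, downhill moves, and populations with recombination, and it holds when there are no false peaks to get trapped on.
The advantage of local over global peaks is controlled by the number of layers in the hierarchy of constraints: with $L$ layers, it is a factor of $2^{d/(L+1)}$, up to polynomial factors.

Two questions remain.
Quantum algorithms have exponent $1/3$ with one layer~\cite{Aaronson,Zhang}; what is their exponent with $L$ layers?
And for explicitly given binary constraints, where queries are no obstacle, can a local peak be found in time $(2-\varepsilon)^d$ times a polynomial in the input size?
Theorem~\ref{thm:lower} says that such an algorithm would have to use more about the constraints than their decomposition and the ability to evaluate them.

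\end{document}
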